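# Variable Selection for All Tasks at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $s$ variables for comparing several populations depend on the task for which they will be used. This paper determines how many variables must be kept when the task is unknown. For any $k$ distributions on $\mathbb R^p$, we show that one set of $s\,\varepsilon^{-(1-1/k)}$ variables, up to logarithmic factors, comes within $\varepsilon$ of the best task-specific choice of $s$ variables. The guarantee holds simultaneously for all class proportions and all bounded losses with a bounded number of actions. The size does not depend on $p$, and no assumption is made on the dependence among variables. The exponent $1-1/k$ is optimal for every $k$, whereas the usual potential argument gives the exponent $2$. For discrete variables, the set and its decision rules can be learned from a sample of size logarithmic in $p$. Two-action tasks obey a different law: for three populations their optimal exponent is $3/5$, a value that comes from the incidence geometry behind Heilbronn's triangle problem.

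## 1 Introduction

A comparison of high-dimensional populations often begins by discarding most of the variables. Many methods do this by optimizing the maximum mean discrepancy (MMD) of Gretton et al. (2012) over coordinate weights or subsets (Sutherland et al., 2017; Wang et al., 2023; Mitsuzawa et al., 2023). The selected variables are then passed to a test or a classifier. It has long been understood that the right choice depends on this later use (Kohavi & John, 1997; Tsamardinos & Aliferis, 2003). The regularized MMD method (Anonymous), which is our starting point, makes this dependence its organizing principle. Its *object-oriented* selection is tuned to the loss of a specified task, separately for testing and for classification.

**Motivation**. Variables must often be chosen before the task is known. A gene panel is manufactured once and is then used with different disease prevalences, error costs and treatment options. Taking the union of the object-oriented choices over all tasks may retain every variable. A sufficient set may also contain every variable, since each can carry a little information. This leads to a basic question about object-oriented selection: *how many variables does knowing the task actually save?*

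**Our approach**. We compare one fixed set, called a *panel*, with an oracle that chooses $s$ variables afresh for each task. A task corresponds to a convex function of the posterior class probabilities. Our main tool is a balancing lemma: any $M$ Lipschitz convex functions on the simplex of $k$ probabilities can be split into two large groups so that the Jensen gaps of one control those of the other, with total error about $M^{-1/(k-1)}$. This limits how many sets of variables can each have a task that no combination of the others helps with. Random sampling then produces a small panel.

**Related work**. Comparing data across all decision problems goes back to Blackwell (1953) and Le Cam (1964). Exact preservation of every Bayes risk requires sufficiency; see de Heide (2026) for a recent discussion. For two populations, the convex hull of ROC curves combines classifiers for all cost ratios (Provost & Fawcett, 2001). This relies on reducing every task to two-action tasks, which is no longer possible with three populations.

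Omnipredictors (Gopalan et al., 2022) compete with a class of rules under many losses at once. The potential argument behind them, applied here, gives a panel of size $O_k(s/\varepsilon^2)$: while some set beats the panel by $\varepsilon$, adding it raises the variance of the posterior by order $\varepsilon^2$. We know of no better bound for general $k$. For binary labels, Gibbs & Tibshirani (2025) combine rules over a grid of cost ratios. Hu et al. (2026) study a related problem of universal features, using entropy and dual VC dimension to bound the length of a representation that serves every task in a class. Our bounds depend on the number of populations and not on the complexity of the competing rules.

The proofs borrow sensitivity sampling (Langberg & Schulman, 2010), stability of convexity (Hyers & Ulam, 1952; Ng & Nikodem, 1993), and leave-one-out sampling (Clarkson, 1995). For two-action tasks we use a theorem of Cohen, Pohoata & Zakharov (2025). The matching example extends a planar number-field construction that is, to our knowledge, due to Pohoata (2026).

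**Contributions**. **(a)** We prove that the optimal exponent of $1/\varepsilon$ in the panel size is $1-1/k$ for every $k$. The lower bound already holds for classification with an option to abstain. **(b)** For two populations we obtain the order $s/\sqrt\varepsilon$ without logarithms. **(c)** For three populations we show that two-action tasks have exponent $3/5$, compared with $2/3$ for general tasks. **(d)** We show that a panel with the exponent in (a) can be learned from polynomially many observations in $1/\varepsilon$ and $\log p$.

## 2 Methodology

### 2.1 Preliminary on tasks

Let $\mathbf F_1,\dots,\mathbf F_k$ be distributions of $X\in\mathbb R^p$, with $k\ge2$, and let $1\le s\le p$. An *$s$-set* is a subset of $[p]$ of size $s$. A *task* $\tau$ consists of class proportions $\pi$, a finite action set, and a loss $L(a,y)\in[0,1]$. The Bayes risk of $U\subseteq[p]$ is

$$R_\tau(U)=\inf_{a(\cdot)}\sum_{y=1}^k\pi_y\,\mathbb E_{\mathbf F_y}L(a(X_U),y).$$

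A nontrivial two-action task is a weighted test between two mixtures of the populations. Cost-sensitive classification has $k$ actions, or $k+1$ with abstention.

### 2.2 Task-free variable selection

The *regret* of a panel $U$ on $\tau$ is

$$R_\tau(U)-\min_{|S|=s}R_\tau(S).$$

Let $N_{k,q}(s,\varepsilon)$ be the smallest number such that, for every $p$ and all $\mathbf F_1,\dots,\mathbf F_k$, some panel of at most that size has regret at most $\varepsilon$ on all tasks with at most $q$ actions. We allow $2\le q\le\infty$, where $q=\infty$ admits all finite action sets.

We say that $U$ *$\varepsilon$-dominates* $S$ if $R_\tau(U)\le R_\tau(S)+\varepsilon$ for every task. By the randomization criterion of Le Cam (1964), this means that $X_S$ can be simulated from $X_U$ within total variation $\varepsilon$ under each population. Our tasks concern one observation. A procedure using $n$ observations of $X_S$, such as an MMD test, can then be imitated with error probabilities changed by at most $n\varepsilon$.

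### 2.3 Tasks as convex functions

Let $Y$ be uniform on $[k]$ and $X\mid Y=y\sim\mathbf F_y$. For a statistic $T$, let $Z_T=\mathbb P(Y=\cdot\mid T)$. This vector lies in the probability simplex $\Delta\subset\mathbb R^k$. We identify a set $U$ with the statistic $X_U$, and $\|\cdot\|$ denotes the maximum norm.

Let $\mathcal C_q$ consist of the maxima of at most $q$ linear forms $\langle w,\cdot\rangle$ with $\|w\|_1\le1$, and put $\mathcal C=\bigcup_q\mathcal C_q$. These functions are convex and $1$-Lipschitz. Define

$$V(f,T)=\mathbb Ef(Z_T),\qquad D(T,T')=\sup_{f\in\mathcal C}\{V(f,T')-V(f,T)\}\in[0,1].$$

By Jensen's inequality, refining $T$ cannot decrease $V(f,T)$. A task with $q$ actions satisfies

$$R_\tau(U)=-kV(f_\tau,U),\qquad f_\tau(z)=-\min_a\sum_y\pi_yL(a,y)z_y\in\mathcal C_q. \tag{1}$$

Hence $D(U,S)\le\varepsilon/k$ implies that $U$ $\varepsilon$-dominates $S$.

### 2.4 Construction of the panel

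Algorithm 1 takes a list of competing sets. This can be the list of all $s$-sets, or the object-oriented choices for a finite grid of tasks.

---

**Algorithm 1** Panel selection at the population level

---

**Require:** A list $\mathcal L$ of $s$-sets, an accuracy $\varepsilon$, and a batch size $m$.

1. Set $U=\emptyset$.
2. Draw $m$ sets independently and uniformly from $\mathcal L$, and let $U'$ be their union.
3. If $U'$ $\varepsilon$-dominates at least half of $\mathcal L$, add $U'$ to $U$ and delete the dominated sets from $\mathcal L$.
4. If $\mathcal L$ is not empty, return to step 2.

**Ensure:** $U$.

---

The output has at most $sm\log_2(2|\mathcal L|)$ variables, where $\mathcal L$ is the initial list. Lemma 4 shows that $m$ of order $\varepsilon^{-(1-1/k)}\log^2(1/\varepsilon)$ makes step 3 succeed with probability at least $1/2$.

## 3 Theoretical Properties

Throughout, $0<\varepsilon\le1/2$. Constants $c,C>0$ depend only on $k$ unless stated otherwise. Theorems 1–4 make no assumption on the distributions. All proofs are in Appendix A.

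**Theorem 1.** *Let $K=Cs\,\varepsilon^{-(1-1/k)}\log^2(1/\varepsilon)$. For every integer $r\ge1$ there is a random panel of size at most $rK$ that $\varepsilon$-dominates each fixed $s$-set with probability at least $1-2^{-r}$. Moreover:*

*(i) For every finite $q$,*

$$N_{k,q}(s,\varepsilon)\le Cq\,s\,\varepsilon^{-(1-1/k)}\log^3(1/\varepsilon).$$

*(ii) Some fixed panel of size at most $K\log_2\big(2\binom ps\big)$ has regret at most $\varepsilon$ on every task.*

*(iii) Some random panel of size at most $K\lceil\log_2(1/\varepsilon)\rceil$ has expected regret at most $2\varepsilon$ on every task.*

**Theorem 2.** *For $\varepsilon\le c$ there are $k$ distributions on $p\asymp s\,\varepsilon^{-(1-1/k)}$ variables with the following properties. Every panel that omits a variable has regret greater than $2\varepsilon$ on some task with $k+1$ actions. Every random panel of size at most $p/2$ has expected regret greater than $\varepsilon$ on some such task.*

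Thus, for fixed $k$ and fixed finite $q\ge k+1$,

$$\boxed{N_{k,q}(s,\varepsilon)=s\,\varepsilon^{-(1-1/k)+o(1)}}$$

as $\varepsilon\to0$, uniformly in $s$. Theorem 2 also shows that the exponent in (ii) and (iii) cannot be lowered.

For two populations the logarithms can be removed. The upper bound combines the ROC convex hull with classical polygonal approximation (Rote, 1992).

**Theorem 3.** *For $2\le q\le\infty$ and $\varepsilon\le c$,*

$$c\,s/\sqrt\varepsilon\le N_{2,q}(s,\varepsilon)\le s\,(4/\sqrt\varepsilon+1).$$

With three populations, the number of actions changes the exponent.

**Theorem 4.** *For every $k$, $N_{k,2}(s,\varepsilon)\ge s\,\varepsilon^{-k/(k+2)+o(1)}$. For $k=3$ this is sharp:*

$$N_{3,2}(s,\varepsilon)=s\,\varepsilon^{-3/5+o(1)}.$$

The Bayes rule on a panel may take exponentially many observations in the panel size to learn. The next result shows that this cost can be avoided.

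**Theorem 5.** *Suppose each variable takes values in a known set of size $a$, and let $q$ be finite. Take*

$$n\ge(q/\varepsilon)^C\,\{a^s+s\log p+\log(1/\beta)\}$$

*independent observations from each population. There is a procedure that returns a panel obeying the size bound of Theorem 1(i), together with a decision rule on that panel for each task with at most $q$ actions. With probability at least $1-\beta$, all these rules have risk at most $\min_{|S|=s}R_\tau(S)+\varepsilon$ on their respective tasks.*

## 4 Worst-Case Examples

**Common design**. Take points $x_1,\dots,x_N\in\Delta$ with mean $\bar x$, and a vector $v$ with $x_i\pm v\in\Delta$. A subgroup label $W$ equals each $i\in[N]$ with probability $1/(kN)$, and equals $0$ otherwise. Let $\xi$ be an independent uniform sign. Draw $Y$ from $x_i+\xi v$ if $W=i$, and from $(\mathbf 1-\bar x)/(k-1)$ if $W=0$. Then $Y$ is uniform.

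There are $N$ blocks of $s$ variables $X_{i,j}=3W+\xi_{i,j}$. Given $(W,\xi,Y)$, the signs $\xi_{i,j}$ are uniform, subject only to $\prod_j\xi_{W,j}=\xi$ when $W\ne0$. Every variable reveals the subgroup. In subgroup $i$, the sign $\xi$ is revealed only by the whole of block $i$.

**Example 1: classification with abstention**. Let the $x_i$ be the points of $\Delta$ whose coordinates are positive multiples of $1/n$, and let $v=(e_1-e_2)/(4kn)$. Task $i$ has uniform class proportions. Abstaining has loss $1/2$, and announcing class $a$ has loss

$$L(a,y)=\frac{1-\mathbb 1(y=a)+b_a}{2},\qquad b_a=x_{i,a}+\frac{a-1}{kn}\in[0,1].$$

**Example 2: two actions**. Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real number field of degree $d$, and let $R$ be large. Consider all pairs $(a,b)\in\mathcal O^{k-2}\times\mathcal O$ such that:

- every conjugate of every coordinate of $a$ lies in $[-R,R]$;
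- every conjugate of $b$ lies in $[-R^2,R^2]$, and $b$ has trace zero.

With $|a|^2=\sum_ja_j^2$, attach to each pair a point and an affine function on $\mathbb R^{k-2}\times\mathbb R$:

$$x_{a,b}=\Big(\frac aR,\frac{|a|^2+b}{R^2}\Big),\qquad \ell_{a,b}(z,t)=t-\frac{2\langle a,z\rangle}{R}+\frac{|a|^2-b}{R^2}.$$

Let $v=(0,\tfrac12(4kR^2)^{-d})$. A fixed invertible affine map places all the segments $x_{a,b}\pm v$ inside $\Delta$. In the new coordinates $c\,\ell_{a,b}(z)=\langle h,z\rangle$ with $\|h\|\le1$, for a small constant $c$. Task $(a,b)$ has uniform class proportions and two actions, with losses $1/2$ and $(1-h_y)/2$.

## 5 Conclusion

In the worst case, not knowing the task multiplies the required number of variables by $\varepsilon^{-(1-1/k)+o(1)}$. For a bounded number of actions, this factor does not depend on the dimension, and it holds under arbitrary dependence.

Some questions remain open. For $k\ge3$, fixed panels and unrestricted action sets, we do not know whether the factor $\log\binom ps$ in Theorem 1(ii) can be removed. For two-action tasks and $k\ge4$, our bounds place the exponent between $k/(k+2)$ and $1-1/k$. Finally, the procedure in Theorem 5 uses exhaustive search, and we do not claim that it is computationally efficient.

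## References

Anonymous. Regularized maximum mean discrepancy for variable selection. Manuscript.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.

R. de Heide. Statistical reduction before the target is known: two boundary results. arXiv:2609.05286, 2026.

I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

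D. Hyers and S. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 1952.

R. Kohavi and G. John. Wrappers for feature subset selection. *Artificial Intelligence*, 1997.

M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

K. Mitsuzawa, M. Kanagawa, S. Bortoli, M. Grossi, and P. Papotti. Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537, 2023.

C. Ng and K. Nikodem. On approximately convex functions. *Proc. Amer. Math. Soc.*, 1993.

C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

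D. Sutherland et al. Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*, 2017.

I. Tsamardinos and C. Aliferis. Towards principled feature selection: relevancy, filters and wrappers. *AISTATS*, 2003.

J. Wang, S. Dey, and Y. Xie. Variable selection for kernel two-sample tests. Preprint, 2023.

## A Appendix

### A.1 Lemmas

A *segment* is a pair $(x,v)$ with $x\pm v\in\Delta$, so that $\|v\|\le1/2$. For $\rho\le1$, the simplex can be cut into at most $(2k/\rho)^{k-1}$ cells of diameter at most $\rho$.

Fix $f_1,\dots,f_M\in\mathcal C$ and put

$$J_i(x,v)=f_i(x+v)+f_i(x-v)-2f_i(x)\ge0,\qquad J=\sum_iJ_i,\qquad\kappa=\frac1{8k}.$$

A vector $w$ in the representation of $f_i$ is *active* at $z$ if $f_i(z)=\langle w,z\rangle$. Let $0<\delta\le1/2$ and $\Lambda\ge1$. Call $i$ *exposed* if there are a segment $(x_i,v_i)$ and vectors $w_i^\pm$ active for $f_i$ at $x_i\pm\kappa v_i$ such that, with $u_i=w_i^+-w_i^-$,

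$$g_i:=\langle u_i,v_i\rangle>\delta\qquad\text{and}\qquad J(x_i,v_i)<\Lambda g_i. \tag{2}$$

In words, $f_i$ has a sharp bend that accounts for a noticeable share of the total gap on that segment. Note that $g_i\le1$.

**Lemma 1.** *(i) At most $C\Lambda\delta^{-(k-1)}$ indices are exposed.*

*(ii) If $k=3$ and all $f_i\in\mathcal C_2$, then for every $\gamma>0$ at most $C_\gamma\Lambda\delta^{-3/2-\gamma}$ indices are exposed.*

*Proof.* (i) Let $j$ be exposed. Both forms $w_j^\pm$ lie below $f_j$, so every segment satisfies

$$f_j(x+v)+f_j(x-v)\ge\langle w_j^++w_j^-,x\rangle+|\langle u_j,v\rangle|.$$

By convexity,

$$2f_j(x_j)\le f_j(x_j+\kappa v_j)+f_j(x_j-\kappa v_j)=\langle w_j^++w_j^-,x_j\rangle+\kappa g_j.$$

Together with the Lipschitz bounds, these give

$$J_j(x,v)\ge|\langle u_j,v\rangle|-\kappa g_j-4\|x-x_j\|. \tag{3}$$

For each $g\in\{\delta,2\delta,4\delta,\dots\}$ below $1$, cut $\Delta$ into cells of diameter at most $\kappa g/2$. Group the exposed indices with $g_i\in(g,2g]$ by the cell containing $x_i$. Summing over $g$, there are at most $C\delta^{-(k-1)}$ groups.

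Consider a group of size $n$. The matrix $(\langle u_j,v_i\rangle)_{j,i}$ indexed by this group has rank at most $k$ and trace greater than $ng$. It therefore has an eigenvalue of modulus at least $ng/k$. Hence some column $i$ satisfies $\sum_j|\langle u_j,v_i\rangle|\ge ng/k$. By (2) and (3),

$$2\Lambda g>J(x_i,v_i)\ge ng/k-4\kappa ng=ng/(2k).$$

Thus $n<4k\Lambda$, which proves (i).

(ii) We use the following theorem of Cohen, Pohoata & Zakharov (2025). *For every $\gamma>0$ there is $C_\gamma$ such that, given $n\ge2$ points in the unit square and a line through each, some point lies within $C_\gamma n^{-2/3+\gamma}$ of the line assigned to another point.*

For exposed $i$, the function $f_i$ is a linear form plus $\langle u_i,\cdot\rangle_+$. There is a point $y_i$ between $x_i-\kappa v_i$ and $x_i+\kappa v_i$ with $\langle u_i,y_i\rangle=0$. For exposed $j$,

$$J_j(x_i,v_i)=\big(|\langle u_j,v_i\rangle|-|\langle u_j,x_i\rangle|\big)_+\ge\tfrac12|\langle u_j,v_i\rangle|-|\langle u_j,y_i\rangle|. \tag{4}$$

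We first pass to a subfamily on which every $|\langle u_j,v_i\rangle|$ is large. Let $\bar u_i$ be the orthogonal projection of $u_i$ onto the plane $\sum_yz_y=0$. The Euclidean lengths of $\bar u_i$ and $v_i$ lie in $[\delta/2,2]$. Losing a factor $C\log^3(2/\delta)$ in the number of indices, we may assume that these lengths lie in $[a,2a]$ and $[a',2a']$, and that $g_i\in[g,2g]$ with $g\ge\delta$.

Let $\theta_i,\phi_i\in\mathbb R/\pi\mathbb Z$ be the directions of $\bar u_i^\perp$ and $v_i$ in this plane. Then

$$|\langle u_j,v_i\rangle|=\|\bar u_j\|_2\|v_i\|_2\,|\sin(\theta_j-\phi_i)|.$$

In particular, $\theta_i$ and $\phi_i$ are at least $\rho=g/(4aa')\le1$ apart. Cut the circle into equal arcs of length between $\rho/8$ and $\rho/4$, and color them red or blue by fair coin flips. Keep $i$ if the arc of $\theta_i$ and both its neighbors are red and the arc of $\phi_i$ is blue. These four arcs are distinct, so some coloring keeps at least $1/16$ of the indices. For kept $i$ and $j$, the directions $\theta_j$ and $\phi_i$ are at least $\rho/8$ apart. Hence $|\langle u_j,v_i\rangle|\ge aa'\rho/16=g/64$.

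By (2) and (4), each kept $i$ has fewer than $512\Lambda$ kept indices $j$ with $|\langle u_j,y_i\rangle|\le g/256$. The graph formed by these pairs has average degree at most $1024\Lambda$. It thus has an independent set containing a fraction $1/(1025\Lambda)$ of its vertices.

Within this set, $y_i$ lies on the line $\langle u_i,\cdot\rangle=0$ in the plane of $\Delta$, and is more than $\delta/512$ from every other such line. The cited theorem bounds the size of the set by $C_\gamma\delta^{-3/2-\gamma/2}$. The remaining factor $\delta^{-\gamma/2}$ absorbs the logarithms. $\square$

In Lemmas 2–4, fix one of two settings:

- the class $\mathcal C$, with $b=k-1$;
- the class $\mathcal C_2$ for $k=3$, with $b=3/2+\gamma$.

All functions, including those in the definition of $D$, come from the chosen class, and constants may depend on $b$. In both settings $b\ge1$, and at most $C_0\Lambda\delta^{-b}$ indices are exposed, for some $C_0\ge1$.

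**Lemma 2 (Balancing).** *If $M\ge C$, there is $A\subseteq[M]$ with $|A|\ge M/16$ such that, on every segment,*

$$\sum_{i\in A}J_i\le3\sum_{i\notin A}J_i+\eta,\qquad\eta=CM^{-1/b}(\log M)^{2+1/b}.$$

*Proof.* **Step 1.** We show that if $i$ is not exposed, then every segment satisfies

$$J_i(x,v)\le Q(x,v):=64k\,\delta\log(2/\delta)+32k\,J(x,v)/\Lambda. \tag{5}$$

Let $\alpha_j$ be the second derivative of $t\mapsto f_j(x+tv)$ on $(-1,1)$. It is a finitely supported measure of mass at most $1$, and

$$J_j(x,v)=\int(1-|u|)\,\alpha_j(du).$$

Put $\alpha=\sum_j\alpha_j$ and $r=r(t)=(1-|t|)/2$, and consider the segment $(x+tv,rv)$. For all but finitely many $t$, its value of $g_i$ is $r\,\alpha_i([t-\kappa r,t+\kappa r])$. Its value of $J$ is at most $r\,\alpha((t-r,t+r))$. Since (2) fails on this segment,

$$\alpha_i([t-\kappa r,t+\kappa r])\le\min(1,\delta/r)+\alpha((t-r,t+r))/\Lambda.$$

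We integrate over $t\in(-1,1)$, using three facts:

- If $|t-u|\le\kappa(1-|u|)/4$, then $|t-u|\le\kappa r(t)$. The left side therefore integrates to at least $\kappa J_i(x,v)/2$.
- The first term on the right integrates to $4\delta\{1+\log(1/(2\delta))\}\le4\delta\log(2/\delta)$.
- If $|t-u|<r(t)$, then $|t-u|<1-|u|$. The last term therefore integrates to at most $2J(x,v)/\Lambda$.

Multiplying by $2/\kappa=16k$ gives (5).

**Step 2.** Set $\lambda=5k\log M$, $\Lambda=128k\lambda$ and $\delta=(2C_0\Lambda/M)^{1/b}$. For large $M$ we have $1/M\le\delta\le1/2$, and at most $M/2$ indices are exposed. Put each unexposed index into $A$ independently with probability $1/4$. Then $|A|\ge M/16$ with probability tending to one.

Fix a segment. By (5) and the inequality $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_{i\in A}J_i/Q\Big)\le\exp\{J/(2Q)\}.$$

By Markov's inequality, with probability at least $1-e^{-\lambda}$,

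$$\sum_{i\in A}J_i\le J/2+\lambda Q=\tfrac34J+64k\lambda\delta\log(2/\delta).$$

Equivalently,

$$\sum_{i\in A}J_i-3\sum_{i\notin A}J_i\le256k\lambda\delta\log(2/\delta).$$

There are at most $CM^{4k}$ segments with endpoints in a fixed $M^{-2}$-net of $\Delta$. With probability tending to one, the inequality holds for all of them. Moving the endpoints of any segment to the net changes each $J_i$ by at most $4M^{-2}$, and so changes the left side by at most $12/M\le12\delta$. Substituting $\lambda$ and $\delta$ finishes the proof. $\square$

**Lemma 3.** *Let $0<t\le1$ and let $B$ be a statistic. Suppose that for every $A\subseteq[M]$ there is a statistic $T_A$ that determines $B$ and satisfies*

$$V(f_i,T_A)-V(f_i,B)\ \begin{cases}\ge t,&i\in A,\\ \le t/50,&i\notin A.\end{cases}$$

*Then $M\le H(t):=Ct^{-b/(b+1)}\log^2(2/t)$.*

*Proof.* We may assume that $M$ is large. Take $A$ and $\eta$ from Lemma 2, and let $h=3\sum_{i\notin A}f_i-\sum_{i\in A}f_i$. Then $h(x+v)+h(x-v)-2h(x)\ge-\eta$ on every segment.

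We claim that every random $Z\in\Delta$ satisfies

$$\mathbb Eh(Z)\ge h(\mathbb EZ)-k\eta. \tag{6}$$

On a line segment, let $\omega$ be the maximum of $h$ minus its chord. Apply the midpoint inequality to the subsegment that is centered at a maximizer and reaches the nearer endpoint. This gives $0+\omega-2\omega\ge-\eta$, so $\omega\le\eta$. Jensen's inequality thus holds for two points with error $\eta$, and by induction for $k+1$ points with error $k\eta$. By Carathéodory's theorem, $(\mathbb EZ,\mathbb Eh(Z))$ is a convex combination of $k+1$ points of the graph of $h$. This proves (6).

Since $\mathbb E(Z_{T_A}\mid B)=Z_B$, applying (6) conditionally on $B$ yields

$$-k\eta\le\mathbb Eh(Z_{T_A})-\mathbb Eh(Z_B)\le\frac{3Mt}{50}-\frac{Mt}{16}=-\frac{Mt}{400}.$$

Hence $M^{1+1/b}\le Ct^{-1}(\log M)^{2+1/b}$. This implies $\log M\le C\log(2/t)$, and the bound follows because $(2b+1)/(b+1)<2$. $\square$

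**Lemma 4 (Sampling).** *Let $S,S_1,\dots,S_m$ be independent draws from any distribution on $s$-sets. If $m\ge C\varepsilon^{-b/(b+1)}\log^2(1/\varepsilon)$, then*

$$\mathbb P\{D(S_1\cup\dots\cup S_m,S)>\varepsilon\}\le1/4.$$

*Proof.* Let $t_j=1.01^j\varepsilon$, and let $\ell$ be the first index with $t_\ell\ge1$. Reveal the draws in phases $j=\ell-1,\dots,0$, using

$$m_j=\lceil C_1\,1.01^{-j/4}H(\varepsilon)\rceil$$

draws in phase $j$. Their total number is at most $CH(\varepsilon)$, and further draws cannot increase $D$.

Let $B$ and $B'$ be the unions of the draws before and after phase $j$. Say that the phase *fails* if $D(B,S)\le t_{j+1}$ and $D(B',S)>t_j$. Since $D(\emptyset,S)\le t_\ell$, the event in the lemma forces some phase to fail.

Condition on the earlier phases, and list the $m_j$ new draws together with $S$. Call an entry $S'$ of this list *missed* if

$$D(B,S')\le t_{j+1}\qquad\text{and}\qquad D(B\cup O,S')>t_j,$$

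where $O$ is the union of the other entries. For a missed entry, choose $f$ with $V(f,S')-V(f,B\cup O)>t_j$. Then

$$V(f,S')-V(f,B)>t_j,\qquad V(f,B\cup O)-V(f,B)<t_{j+1}-t_j=t_j/100.$$

For a subset $A$ of the missed entries, let $T_A$ be the union of $B$ and these entries. By monotonicity of $V$, Lemma 3 applies, so at most $H(t_j)$ entries are missed.

The list is exchangeable, so the phase fails with probability at most $H(t_j)/(m_j+1)$. Since $b/(b+1)\ge1/2$, we have $H(t_j)\le1.01^{-j/2}H(\varepsilon)$. The failure probabilities therefore sum to at most $C_1^{-1}\sum_{j\ge0}1.01^{-j/4}$, which is at most $1/4$ for large $C_1$. $\square$

**Lemma 5.** *In the common design of Section 4, suppose the function $f$ of a task is affine on the segments $(x_j,v)$ for $j\ne i$, and $f(x_i+v)+f(x_i-v)-2f(x_i)\ge\eta$. Then every panel that omits a variable of block $i$ has regret at least $\eta/(2N)$ on this task.*

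*Proof.* Such a panel $U$ can be simulated from $T=(W,\xi\,\mathbb 1(W\ne i))$ without knowing $Y$. Since $f$ is affine on the other segments, $V(f,U)\le V(f,T)=V(f,W)$. Block $i$ is an $s$-set that reveals $W$, and also reveals $\xi$ when $W=i$. Its value is therefore at least $V(f,W)+\eta/(2kN)$. Now apply (1). $\square$

### A.2 Proofs of the theorems

*Proof of Theorem 1.* Apply Lemma 4 with $b=k-1$ and accuracy $\varepsilon/k$. For every distribution on $s$-sets, some panel of size at most $K$ then $\varepsilon$-dominates at least $3/4$ of its mass. There are finitely many panels and $s$-sets. By the minimax theorem, some random panel of this size $\varepsilon$-dominates each fixed $s$-set with probability at least $3/4$. The union of $r$ independent copies proves the first assertion.

Part (ii) follows from a union bound with $r=1+\lfloor\log_2\binom ps\rfloor$. For (iii), take $r=\lceil\log_2(1/\varepsilon)\rceil$, compare with the best $s$-set for the task, and use that regret is at most $1$.

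For (i), the unit $\ell_1$ ball of $\mathbb R^k$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$. Hence $\mathcal C_q$ has a uniform $\varepsilon$-net of size at most $(3/\varepsilon)^{kq}$. For each $f'$ in the net, choose an $s$-set $S(f')$ maximizing $V(f',\cdot)$.

Apply Lemma 4 to the uniform distribution on these sets, delete those with $D\le\varepsilon$, and repeat, as in Algorithm 1. Each round can delete at least half of the list. After $r\le Cq\log(1/\varepsilon)$ rounds we have a panel $U$ of size at most $smr$ with $D(U,S(f'))\le\varepsilon$ for every $f'$. For $f\in\mathcal C_q$, its nearest net point $f'$, and any $s$-set $S$,

$$V(f,U)\ge V(f',U)-\varepsilon\ge V(f',S(f'))-2\varepsilon\ge V(f,S)-3\varepsilon. \tag{7}$$

Replace $\varepsilon$ by $\varepsilon/(3k)$ and apply (1). $\square$

*Proof of Theorem 2.* In Example 1, $N=\binom{n-1}{k-1}$. Up to an additive constant, task $i$ has the function

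$$f(z)=\frac1{2k}\max\{0,z_1-b_1,\dots,z_k-b_k\}.$$

At $x_j$, the scores $n(z_a-b_a)$ equal $n(x_{j,a}-x_{i,a})-(a-1)/k$, where the first term is an integer. Distinct scores thus differ by at least $1/k$. Along the segment $(x_j,v)$, each score moves by at most $1/(4k)$.

If $j\ne i$, one of the integers is at least $1$, so the largest score is at least $1/k$. The same action is then optimal on the whole segment, and $f$ is affine there. If $j=i$, the first score ranges over $[-1/(4k),1/(4k)]$ and the others stay negative. Lemma 5 therefore applies with $\eta=1/(8k^2n)$.

Take $n=\lfloor(33k^2\varepsilon)^{-1/k}\rfloor$. Then $p=sN\asymp s\,\varepsilon^{-(1-1/k)}$ and

$$\frac{\eta}{2N}\ge\frac1{16k^2n^k}>2\varepsilon.$$

This proves the first claim.

A panel of size at most $p/2$ contains at most half of the blocks in full. A random panel of this size therefore leaves some block $i$ incomplete with probability at least $1/2$. Its regret on task $i$ is never negative, because block $i$ attains the value of $(W,\xi)$, which is sufficient for $Y$. The expected regret thus exceeds $\varepsilon$. $\square$

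*Proof of Theorem 3.* Identify $\Delta$ with $[0,1]$. Every $f\in\mathcal C$ is an affine function plus $\int(z-t)_+\,\alpha(dt)$, where $\alpha\ge0$ has mass at most $2$. Put

$$G_S(t)=\mathbb E(Z_S-t)_+,\qquad G=\max_{|S|=s}G_S.$$

These functions are convex, with slopes in $[-1,0]$. Let $G'$ be the right derivative of $G$, and let $\rho=\sqrt\varepsilon/2$.

The function $t+G'(t)$ is increasing and right-continuous, and maps $[0,1]$ into $[-1,1]$. Hence $[0,1]$ splits into at most $2/\rho+1$ left-closed intervals, on each of which both $t$ and $G'(t)$ vary by at most $\rho$. At each left endpoint, choose $S$ such that $G_S$ has the same value and right derivative as $G$. Their common tangent lies below $G_S$ and is within $\rho^2$ of $G$ on the interval.

The union $U$ of the chosen sets therefore has $G_U\ge G-\rho^2$. All posteriors have the same mean, so $D(U,S)\le2\rho^2$ for every $s$-set $S$. By (1), the regret is at most $4\rho^2=\varepsilon$.

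For the lower bound, use Example 1 with $k=2$, and remove the action "announce class 2". The function $(z_1-x_{i,1})_+/4$ satisfies Lemma 5 with the same $\eta$. $\square$

*Proof of Theorem 4.* For the upper bound, repeat the proof of Theorem 1(i) with $q=2$, using Lemma 4 in the setting $b=3/2+\gamma$. The exponent is $b/(b+1)$, which tends to $3/5$ as $\gamma\to0$.

For the lower bound, use Example 2, with constants now depending also on the field. The $d$ real embeddings make $\mathcal O$ a lattice in $\mathbb R^d$, and its trace-zero elements form a sublattice of rank $d-1$. The number of pairs is therefore

$$N\asymp R^{d(k-2)}R^{2(d-1)}=R^{dk-2}.$$

Direct substitution gives

$$R^2\ell_{a,b}(x_{a',b'})=|a-a'|^2+b'-b=:\zeta\in\mathcal O.$$

This vanishes when the two pairs coincide, and is nonzero otherwise. Indeed, if $a\ne a'$, then the trace of $\zeta$ is a positive sum of real squares. If $a=a'$, then $\zeta=b'-b$.

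Every conjugate of $\zeta$ has modulus at most $4kR^2$. When $\zeta\ne0$, the product of its conjugates is a nonzero integer. Thus, for distinct pairs,

$$|\ell_{a,b}(x_{a',b'})|\ge R^{-2}(4kR^2)^{-(d-1)}\ge(4kR^2)^{-d}.$$

Moving by $\pm v$ changes $\ell_{a,b}$ by exactly half of this last bound. The task function is a constant plus $c(\ell_{a,b})_+/(2k)$. It is therefore affine on all other segments and has gap $\eta\asymp R^{-2d}$ on its own.

By Lemma 5, all $sN$ variables are needed when $\varepsilon<cR^{-(dk+2d-2)}$. Choosing $R$ accordingly gives

$$N_{k,2}(s,\varepsilon)\ge c\,s\,\varepsilon^{-(dk-2)/(dk+2d-2)}.$$

Totally real fields of arbitrarily large degree exist, such as the maximal real subfields of cyclotomic fields. Letting $d\to\infty$ gives the exponent $k/(k+2)$. $\square$

*Proof of Theorem 5.* We first show that a good panel has a good summary with a short description, and then search over all such summaries.

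A *program* is a sequence of updates $T\leftarrow\varphi(T,X_S)$ that starts from a constant, where each update has its own map $\varphi$ and $s$-set $S$. Its *width* is the number of possible states. Its panel is the union of the sets it reads.

**Step 1: rounding.** Take $m=\lceil C\varepsilon^{-(1-1/k)}\log^2(1/\varepsilon)\rceil$ and $r=\lceil Cq\log(1/\varepsilon)\rceil$ with $C$ large. Put

$$\rho=\varepsilon/1000,\qquad\sigma=\rho/\{2k(m+r)\}.$$

Cut $\Delta$ into $\omega\le C\sigma^{-(k-1)}$ cells of diameter at most $\sigma$, and let $\lfloor T\rfloor$ be the cell containing $Z_T$. Since $Z_{\lfloor T\rfloor}$ is the conditional mean of $Z_T$ on that cell, $\|Z_T-Z_{\lfloor T\rfloor}\|\le\sigma$.

Let $B$ be a statistic with at most $\omega$ values, and let $A$ be a family of at most $m+1$ $s$-sets. Starting from a constant $T$, read the sets of $A$ in lexicographic order with the update $T\leftarrow\lfloor(T,X_S)\rfloor$. Define $B[A]=(B,T)$. Each rounding loses at most $\sigma$ in every value $V(f,\cdot)$, so

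$$D(B[A],S)\le(m+1)\sigma\le\rho\qquad\text{for all }S\in A. \tag{8}$$

**Step 2: merging.** Given $B$ and a family $\mathcal U$ of at most $m$ sets, start from $B'=B$. While some $A\subseteq\mathcal U$ has $D(B',B[A])>\rho$, replace $B'$ by $\lfloor(B',B[A])\rfloor$.

Before rounding, such an update moves the posterior by more than $\rho$ in expected norm. By orthogonality of martingale increments, it raises $\mathbb E\|Z_{B'}\|_2^2\in[0,1]$ by more than $\rho^2$. Rounding lowers this quantity by at most $k\sigma^2\le\rho^2/2$. The process therefore stops within $2/\rho^2$ updates, with

$$D(B',B[A])\le\rho\qquad\text{for all }A\subseteq\mathcal U. \tag{9}$$

**Step 3: sampling.** Run the phases of Lemma 4, starting from a constant $B$. In each phase, obtain $B'$ by Step 2, with $\mathcal U$ the new draws. Now call an entry $S'$ missed if $D(B,S')\le t_{j+1}$ and some $f\in\mathcal C$ satisfies

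$$V(f,S')-V(f,B[A])>t_j-\rho$$

for every subfamily $A$ of the other entries, including the empty one. By (9), if the phase fails, then $S$ is missed.

Consider a missed entry with its function $f$, and a subfamily $A$ of the missed entries. If the entry is in $A$, then (8) gives

$$V(f,B[A])-V(f,B)\ge t_j-2\rho\ge0.998\,t_j.$$

Otherwise this difference is at most $t_{j+1}-t_j+\rho\le0.011\,t_j$. By Lemma 3, at most $H(0.998\,t_j)$ entries are missed. The exchangeability argument of Lemma 4 is unchanged, so the final $B$ satisfies $D(B,S)\le\varepsilon$ with probability at least $3/4$.

Repeat this for at most $r$ rounds to cover all the sets $S(f')$ in the proof of Theorem 1(i). After each round, pair its output with the accumulated summary and round, for a total loss of at most $r\sigma\le\varepsilon$. As in (7), the result $T^*$ satisfies

$$V(f,T^*)\ge V(f,S)-4\varepsilon$$

for all $f\in\mathcal C_q$ and all $s$-sets $S$. Its regret on tasks with at most $q$ actions is thus at most $4k\varepsilon$.

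The construction stores four statistics: the accumulated summary, $B$, $B'$ and $T$. So $T^*$ is computed by a program of width $\omega^4$ and length at most $\ell=\lceil Crm/\rho^2\rceil$, whose panel has size at most $smr$. Both $\omega$ and $\ell$ are at most $(q/\varepsilon)^C$.

**Step 4: estimation.** The logarithm of the number of programs with this width and length is at most

$$C\ell\,(s\log p+a^s\omega^4\log\omega).$$

Apply Hoeffding's inequality and a union bound over the populations, over these programs and all subsets of their states, and over all $s$-sets and all subsets of their values. With the stated sample size, with probability at least $1-\beta$, the empirical law of every program output and of every $X_S$ is within total variation $\varepsilon$ of its true law under each population. Every rule based on one of these statistics then has empirical risk within $\varepsilon$ of its true risk, for every task.

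Choose a program with panel size at most $smr$ whose empirical regret is at most $(4k+2)\varepsilon$ on all tasks with at most $q$ actions. The program $T^*$ shows that one exists. For each task, use the empirically best rule based on the output of the chosen program. Its true risk is at most

$$\min_{|S|=s}R_\tau(S)+(4k+4)\varepsilon.$$

Rescaling $\varepsilon$ completes the proof. $\square$
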